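\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ex}[thm]{Example}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Aalg}{\mathsf{A}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}

\title{Offline Evaluation of Stable, Bounded-memory Bandit Algorithms\\ beyond the Length of the Log}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Replay evaluates a contextual-bandit algorithm from uniformly logged data without a click model, but it needs about $KT$ logged events for $T$ trials with $K$ arms. We show that two properties of the algorithm together remove the linear dependence on $T$: it keeps only $S$ bits between trials, and its click rate has variance at most $\tau/T$. We assume binary payoffs and a log of $L\le KT$ i.i.d.\ events. The context space and the click probabilities are arbitrary. Let $Q=S+2\ln(T+1)$.

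If the variance bound holds under replay on every i.i.d.\ stream that matches the algorithm's choices at rate at least $1/(2K)$, then resampling the log with replacement has error $O(\sqrt{K\tau Q/L}\,\ln L)$. If the bound holds only for online runs, in every i.i.d.\ environment, then a learned simulator has error $O(\sqrt{K\tau}\,(Q/L)^{1/4}\ln L)$, although it is not computationally efficient. The first rate is optimal up to logarithms when $\tau$ and $S/\log T$ exceed absolute constants and both $\tau S/\log T$ and $L/K$ are below small multiples of $T$. With only one of the two properties, $\Omega(KT)$ events can be necessary. The main tool is an inequality that bounds the resampling bias of any finite-state machine by its standard deviation.
\end{abstract}

\section{Introduction}

A recommendation service that learns from clicks observes feedback only for the articles it shows. Testing a new learning algorithm on live traffic is costly, so one would like to predict its click rate from a log. The replay method of Li, Chu, Langford and Wang~\cite{LCLW} does so when the logged arms were chosen uniformly at random. It passes an event to the algorithm if the algorithm chooses the logged arm, and skips the event otherwise. The resulting history has exactly the online distribution.

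Their analysis leaves a large gap between fixed policies and learning algorithms. With $K$ arms, a fixed policy can be evaluated to accuracy $\epsilon$ from $O(K/\epsilon^2)$ events, however long it will be deployed. A learning algorithm with horizon $T$ needs about $KT$ events for a single run. The random bucket must therefore be $K$ times larger than the launch it is meant to predict. The same paper shows that the click rate of a learning algorithm need not concentrate, and observes that for the algorithms tested it varies little from run to run.

We ask whether low variance reduces the amount of data needed. It is not evident that it should. Once logged events are reused, an algorithm may overfit them, and it may overfit in the same way on every run. Indeed, we show that low variance alone does not help. It does help when the algorithm has bounded memory. Algorithms that keep a fixed set of counters or regression statistics at finite precision are of this kind.

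We make three contributions, all for i.i.d.\ uniformly logged events with binary payoffs. Suppose the algorithm keeps $S$ bits between trials and its click rate has variance at most $\tau/T$. Put $Q=S+2\ln(T+1)$. The sample sizes below apply whenever they are at most $KT$.
\begin{enumerate}
\item Replay on a resampled log reaches accuracy $\epsilon$ with $\tilde O(QK\tau/\epsilon^2)$ events (Theorem~\ref{thm:replay}). This requires the variance bound under replay on all i.i.d.\ streams that match the algorithm's choices at rate at least $1/(2K)$.
\item If the variance bound is known only for online runs, in all i.i.d.\ environments, then $\tilde O(Q(K\tau/\epsilon^2)^2)$ events suffice (Theorem~\ref{thm:simulator}). The evaluator builds a simulator from the log and the algorithm's code, and may take exponential time.
\item The first bound is optimal up to logarithms over the parameter range given in Theorem~\ref{thm:lower}. Neither the memory bound nor the variance bound can be dropped (Example~\ref{ex:both}).
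\end{enumerate}
The upper bounds assume no click model, and no smoothness, mixing or regret property of the algorithm.

\paragraph{Related Work}
Replay is closely related to exploration scavenging~\cite{LSW}. Dud\'ik et al.~\cite{DELL} and Mandel et al.~\cite{MLBP} make better use of the log, but each simulated trial still consumes a logged event. Resampling the log with replacement was proposed by Nicol, Mary and Preux~\cite{NMP}. Our first evaluator is theirs, with a different stopping rule and without jitter. Their guarantees concern fixed policies, and they leave the learning phase open. Praharaj et al.~\cite{PCKZ} give asymptotic confidence intervals for adaptive algorithms from fitted simulators of multi-armed bandits. Dann, Mansour and Mohri~\cite{DMM} learn simulators by online methods. Our second evaluator uses the idea of improving a predictor with a test that it fails, familiar from multicalibration and outcome indistinguishability~\cite{HKRR,DKRRY}.

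Limits on the information retained by a small memory are widely used for lower bounds. Examples include distribution testing~\cite{DGKR} and, through Fisher information, distributed estimation~\cite{BHO}, streaming mean estimation~\cite{WWD} and streaming entropy estimation~\cite{Ent}. We prove a limit of this type along the segment from an arbitrary distribution to its empirical distribution, and use it for upper bounds. The proof adapts the analyticity of symmetric Markov semigroups~\cite{Stein,LP}. We know of no earlier result that removes the linear dependence on the horizon under conditions on memory and variance alone.

\section{Contextual Bandit Problems}

\subsection{Notation}

An \emph{environment} is a distribution $D$ of tuples $(x,r_1,\dots,r_K)$. The context $x$ lies in an arbitrary measurable space, and each payoff $r_a$ is $0$ or $1$. In each of $T\ge2$ trials, a tuple is drawn independently from $D$. The algorithm $\Aalg$ sees $x$, chooses an arm $a$, and observes $r_a$. Let $G$ be its total number of clicks. We want to estimate the per-trial payoff
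\[
g_\Aalg=\E_D[G/T].
\]

A \emph{logged event} is a triple $(x,a,r_a)$, where the tuple is drawn from $D$ and $a$ is an independent uniform arm. We write $P$ for its law. The log consists of $L$ independent events, and $\hat P$ is their empirical distribution.

Replay can be run on any stream of events. On reading $(x,a,r)$, it asks $\Aalg$ for an arm at $x$. If the answer is $a$, the event is \emph{accepted} as the next trial, with payoff $r$. Otherwise the state of $\Aalg$ is left unchanged. On an infinite i.i.d.\ stream from $P$, the first $T$ accepted events have the law of an online run~\cite[Theorem~1]{LCLW}.

Throughout, $C$ denotes an absolute constant whose value may change from line to line.

\subsection{Memory and Stability}

We say that $\Aalg$ has \emph{memory $S$} if it is in one of at most $2^S$ states between trials, starting from a fixed state. Its rules may be randomized and may depend on the trial number. Computation within a trial and read-only storage are unrestricted.

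Adding a trial counter and a click counter to the state gives the \emph{replay machine}. It has at most $e^Q$ states, where
\[
Q=S+2\ln(T+1).
\]
It halts after $T$ acceptances and ignores later events. Its output is the click count divided by $T$.

An event law is \emph{balanced} if, from every state that has not halted, an event drawn from it is accepted with probability at least $1/(2K)$. The law $P$ is balanced, with acceptance probability exactly $1/K$. For $\tau\ge1$ we use two notions of low variance.
\begin{itemize}
\item $\Aalg$ is \emph{$\tau$-stable} if $\Var(G/T)\le\tau/T$ online in every environment.
\item $\Aalg$ is \emph{$\tau$-replay-stable} if $\Var(G/T)\le\tau/T$ under replay on an infinite i.i.d.\ stream from every balanced law.
\end{itemize}
The second notion implies the first. They coincide for deterministic algorithms that ignore the context, since replay on a balanced stream is then an online run in some environment. Fixed policies are $1$-replay-stable. Suppose that in every environment $G$ lies within $\sqrt{\tau T}$ of some number depending on the environment, with probability at least $1-1/T$. Then $\Aalg$ is $(\tau+1)$-stable. Deviation bounds for a bandit algorithm thus translate directly into stability.

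We will run the replay machine on $M\ge8KT$ i.i.d.\ events. Under a balanced law, Chernoff's bound shows that it fails to halt with probability at most $e^{-T}$. So the truncation changes the mean output by at most $e^{-T}$. It changes the standard deviation by at most $e^{-T/2}\le T^{-1/2}$. Whenever the untruncated variance is at most $\tau/T$, the truncated output therefore has
\begin{equation}\label{eq:trunc}
\text{standard deviation}\le2\sqrt{\tau/T}.
\end{equation}

\section{Offline Evaluation from a Short Log}

\subsection{A Resampling Evaluator}

Algorithm~\ref{alg:resample} runs replay on events drawn with replacement from the log. Let $\hat g$ be its expected output given the log. Averaging repeated runs approximates $\hat g$ to any precision without further data.

\begin{algorithm}[h]
\begin{algorithmic}[1]
\STATE Inputs: horizon $T$; bandit algorithm $\Aalg$; log of $L$ events
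\STATE Initialize $\Aalg$; set $t\leftarrow0$ and $\hat G\leftarrow0$
\FOR{$i=1,\dots,8KT$}
\STATE Draw $(x,a,r)$ uniformly from the log, with replacement
\IF{$t<T$ and $\Aalg$ chooses $a$ at $x$}
\STATE Update $\Aalg$ with $(x,a,r)$; set $t\leftarrow t+1$ and $\hat G\leftarrow\hat G+r$
\ENDIF
\ENDFOR
\STATE Output: $\hat G/T$
\end{algorithmic}
\caption{\texttt{Resampling\_Evaluator} (after~\cite{NMP}).}\label{alg:resample}
\end{algorithm}

\begin{thm}\label{thm:replay}
Let $\Aalg$ have memory $S$ and be $\tau$-replay-stable. For every environment, every $3\le L\le KT$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\abs{\hat g-g_\Aalg}\le C\sqrt{\frac{K\tau\,(Q+\ln(1/\delta))}{L}}\;\ln L .
\]
\end{thm}

This extends the $\sqrt{K/L}$ rate for fixed policies~\cite[Theorem~2]{LCLW} to learning algorithms. The horizon may be far longer than the log, so that each event is reused many times. By a union bound, one log can serve as a benchmark for $N$ such algorithms chosen in advance, with $Q+\ln N$ in place of $Q$.

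\begin{proof}
We apply Theorem~\ref{thm:main} below to the replay machine, with $n=L$, $M=8KT$ and confidence parameter $\delta/2$. We may assume $L\ge8K(Q+\ln(2/\delta))$, since otherwise the claimed bound exceeds $1$.

For each state that has not halted, the acceptance probability under $\hat P$ is an average of $L$ independent $[0,1]$-valued variables with mean $1/K$. By Chernoff's bound and a union bound, $\hat P$ is balanced except with probability $e^{Q-L/(8K)}\le\delta/2$. In that case every mixture of $P$ and $\hat P$ is balanced, so \eqref{eq:trunc} gives $\sigma\le2\sqrt{\tau/T}$ in Theorem~\ref{thm:main}. Finally, truncation contributes an error of at most $e^{-T}\le\sqrt{K/L}$.
\end{proof}

\subsection{A Resampling Inequality}

The result behind Theorem~\ref{thm:replay} is not specific to bandits. A \emph{machine} has a finite state set $\Sset$ and a fixed initial state. It reads $M$ symbols from a measurable space. Each new state is drawn from a distribution that depends on the step number, the current state and the symbol. The output $F$ is a real function of the final state. Let $v(P')$ be the mean of $F$ when the symbols are i.i.d.\ from $P'$.

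\begin{thm}\label{thm:main}
Consider a machine with $\abs\Sset\le e^Q$, where $Q\ge2$. Let $3\le n\le M$, and let $\hat P$ be the empirical distribution of $n$ independent draws from any law $P$. Let $\sigma$ be the largest standard deviation of $F$ under the input laws $(1-\lambda)P+\lambda\hat P$, $\lambda\in[0,1]$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\abs{v(\hat P)-v(P)}\le C\sigma\sqrt{\frac{M\,(Q+\ln(1/\delta))}{n}}\;\ln n .
\]
\end{thm}

No stability is assumed here. The theorem says that a machine with little memory cannot be strongly biased by resampling unless it is noisy somewhere between the true and the empirical distribution.

A union bound over states does not prove this, because the value of a state depends on future reuse of the same sample. Instead, we cut the input into blocks of length $n$ and separate two sources of information about $\lambda$. Draws that occur once in a block are handled by the next lemma. Repeated draws are handled by a martingale.

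Let $\pi=\pi_1\times\dots\times\pi_m$ be a product probability measure. For a bounded function $f$, let $N_\lambda f(y)$ be the mean of $f$ after each coordinate $y_i$ is independently kept with probability $\lambda$ and otherwise redrawn from $\pi_i$.

\begin{lem}\label{lem:noise}
Let $\abs\Sset\le e^Q$ with $Q\ge2$. For $s,s'\in\Sset$, let $f_{s,s'}\ge0$ be measurable functions with $\sum_{s'}f_{s,s'}=1$. With the convention $0/0=0$, define
\[
X_\lambda(y)=\lambda^2(1-\lambda)^2\max_s\sum_{s'}\frac{(\partial_\lambda N_\lambda f_{s,s'}(y))^2}{N_\lambda f_{s,s'}(y)} .
\]
There is an absolute constant $C_0$ such that $\E_\pi\exp(X_\lambda/C_0)\le e^Q$ for all $\lambda\in(0,1)$.
\end{lem}

The sum is the Fisher information about $\lambda$ in the next state, for an observer who knows $y$. The bound does not depend on the number of coordinates. The lemma is proved in the Appendix.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
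\emph{Step 1: interpolation.}
Add idle steps so that the input consists of $B=\lceil M/n\rceil\le2M/n$ blocks of length $n$. Fix the sample $Y=(Y_1,\dots,Y_n)$. Expectations are conditional on $Y$ unless written $\E_Y$.

At step $t$, draw independently a uniform index $I_t\in\{1,\dots,n\}$, a Bernoulli($\lambda$) bit $\xi_t$, and $Z_t\sim P$. Feed the machine $Y_{I_t}$ if $\xi_t=1$, and $Z_t$ otherwise. Put $\eta_t=\xi_t-\lambda$ and $V(\lambda)=\E F$. Then $V$ is a polynomial with $V(0)=v(P)$, $V(1)=v(\hat P)$, and
\begin{equation}\label{eq:score}
\lambda(1-\lambda)V'(\lambda)=\E\Big[F\sum_t\eta_t\Big].
\end{equation}

Let $s_t$ be the state after step $t$, and let $\Fcal_t$ contain all randomness up to that step. By the Markov property, $W_t=\E[F\mid\Fcal_t]$ is a function of $s_t$. Its increments $\Delta_t=W_t-W_{t-1}$ satisfy $\sum_t\E\Delta_t^2\le\sigma^2$.

Let $U_k$ be the set of steps in block $k$ whose index $I_t$ occurs only once in that block. Put $u_t=(1-1/n)^{t-1}$, which lies in $[1/e,1]$ for $1\le t\le n$. Define
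\[
A_k=\sum_{t\in U_k}\eta_t,\qquad R_k=\frac{A_k}{u_n}-\sum_{t\in\text{block }k}\eta_t .
\]
Then $\sum_t\eta_t=\sum_k(A_k/u_n-R_k)$. We bound the two contributions to \eqref{eq:score} in turn.

\emph{Step 2: indices that occur once.}
Let $\mathcal C_k$ consist of all indices $I_t$ in block $k$, together with $(\xi_t,Z_t)$ for the steps of the block outside $U_k$. Given $Y$ and $\mathcal C_k$, let $f_{s,s'}$ be the probability that the block takes $s$ to $s'$, as a function of the symbols at the steps in $U_k$. Put $y=(Y_{I_t})_{t\in U_k}$ and $\pi=P^{U_k}$. Let $X_{k,\lambda}$ be the resulting quantity $X_\lambda(y)$ from Lemma~\ref{lem:noise}.

Condition on $\mathcal C_k$ and on the starting state $s$. The block ends in $s'$ with probability $N_\lambda f_{s,s'}(y)$. As in \eqref{eq:score}, the mean of $A_k\one\{s_{kn}=s'\}$ is $\lambda(1-\lambda)\partial_\lambda N_\lambda f_{s,s'}(y)$. Hence
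\[
\E\Big[\big(\E[A_k\mid\mathcal C_k,s_{(k-1)n},s_{kn}]\big)^2\Big]\le\E X_{k,\lambda}.
\]
Since $\E[A_k\mid\Fcal_{(k-1)n}]=0$, we have $\E[FA_k]=\E[(W_{kn}-W_{(k-1)n})A_k]$. The first factor depends only on the two end states. Applying Cauchy--Schwarz within each block and then across blocks gives
\begin{equation}\label{eq:single}
\sum_k\abs{\E[FA_k]}\le\sigma\sqrt{B\bar X_\lambda},\qquad\bar X_\lambda=\frac1B\sum_k\E X_{k,\lambda}.
\end{equation}

Now let $Y$ be random. Given $\mathcal C_k$ and the sample points not included in $y$, the functions $f_{s,s'}$ are fixed and $y$ has law $\pi$. Lemma~\ref{lem:noise} and Jensen's inequality therefore give
\begin{equation}\label{eq:mgf}
\E_Y\exp(\bar X_\lambda/C_0)\le e^Q .
\end{equation}

\emph{Step 3: repeated indices.}
Fix $Y$ again. Consider one block, and number its steps $1,\dots,n$. Let $m_j(t)$ count the steps $i\le t$ with $I_i=j$. Let $\psi_j(t)=\eta_i$ if $i$ is the only such step, and $\psi_j(t)=0$ if $m_j(t)\ne1$. Put $R(0)=0$ and
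\[
R(t)=\frac1{u_t}\sum_j\psi_j(t)-\sum_{i\le t}\eta_i ,
\]
so that $R(n)=R_k$. Step $t$ changes $\sum_j\psi_j$ by $\eta_t\one\{m_{I_t}(t-1)=0\}-\psi_{I_t}(t-1)$. It follows that $R(t)$ is a martingale, and that
\[
R(t)-R(t-1)=\eta_t\varphi_{I_t}-\psi_{I_t}/u_t+(\text{an $\Fcal_{t-1}$-measurable term}).
\]
Here $\psi_j=\psi_j(t-1)$ and $\varphi_j=\one\{m_j(t-1)=0\}/u_t-1$. Both have mean zero.

We claim that for each unit vector $c\in\mathbb R^n$, the sums $\langle c,\varphi\rangle$ and $\langle c,\psi\rangle$ are sub-Gaussian with variance proxy $C$. Split $m_j=m_j(t-1)$ as $m_j^0+m_j^1$ according to the value of $\xi_i$. Then
\[
\psi_j=(1-\lambda)\one\{m_j\le1\}+\lambda\one\{m_j=0\}-\one\{m_j^1=0,\ m_j^0\le1\},
\]
and each indicator is nonincreasing in $(m_j^0,m_j^1)$. These $2n$ counts are multinomial, hence negatively associated~\cite{JP}. In particular, for nonnegative functions of disjoint groups of counts, all monotone in the same direction, the mean of the product is at most the product of the means. Hoeffding's bound on the moment generating function thus applies to each family of centered indicators with coefficients of one sign. H\"older's inequality combines the at most six resulting sums, which proves the claim.

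Consequently, for any fixed vectors $c(s)$ of norm at most one,
\begin{equation}\label{eq:max}
\E\max_{s\in\Sset}\langle c(s),\varphi\rangle^2\le CQ,\qquad
\E\max_{s\in\Sset}\langle c(s),\psi\rangle^2\le CQ .
\end{equation}

For states $s$ of positive probability, define
\[
\alpha_j(s)=\E[\Delta_t\eta_t\mid s_{t-1}=s,I_t=j],\qquad
\beta_j(s)=\E[\Delta_t\mid s_{t-1}=s,I_t=j].
\]
Both vectors have squared norm at most $n\,\E[\Delta_t^2\mid s_{t-1}=s]$. By the Markov property,
\[
\E[\Delta_t(R(t)-R(t-1))\mid\Fcal_{t-1}]
=\frac1n\Big(\langle\alpha(s_{t-1}),\varphi\rangle-\frac1{u_t}\langle\beta(s_{t-1}),\psi\rangle\Big).
\]
Normalize the vectors, and apply Cauchy--Schwarz and \eqref{eq:max}. This yields
\[
\abs{\E[\Delta_t(R(t)-R(t-1))]}\le C\sqrt{Q/n}\,\sqrt{\E\Delta_t^2}.
\]
By orthogonality of martingale increments, $\E[FR_k]$ is the sum of these covariances over the block. Summing over all $Bn$ steps gives
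\begin{equation}\label{eq:repeat}
\sum_k\abs{\E[FR_k]}\le C\sqrt{Q/n}\,\sqrt{Bn}\,\sigma=C\sigma\sqrt{BQ}.
\end{equation}

\emph{Step 4: integration.}
Equation \eqref{eq:score} gives the crude bound $\abs{V'(\lambda)}\le\sigma\sqrt{Bn/(\lambda(1-\lambda))}$. So the intervals $[0,1/n]$ and $[1-1/n,1]$ contribute at most $6\sigma\sqrt B$ to $\abs{V(1)-V(0)}$.

Let $\rho_n$ be the probability measure on $[1/n,1-1/n]$ with density proportional to $1/(\lambda(1-\lambda))$. Its normalizing constant is $2\ln(n-1)$. By Jensen's inequality, any bound of the form $\lambda(1-\lambda)\abs{V'(\lambda)}\le\sigma\sqrt{BH_\lambda}$ implies
\begin{equation}\label{eq:integrate}
\abs{V(1)-V(0)}\le C\sigma\ln n\,\sqrt{B\Big(1+\int H_\lambda\,d\rho_n\Big)} .
\end{equation}
By \eqref{eq:single} and \eqref{eq:repeat}, we may take $H_\lambda=C(\bar X_\lambda+Q)$. By \eqref{eq:mgf} and the inequalities of Jensen and Markov, $\int\bar X_\lambda\,d\rho_n\le C_0(Q+\ln(1/\delta))$ with probability at least $1-\delta$. The theorem follows.
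\end{proof}

\subsection{An Evaluator That Needs Only Online Stability}

A resampled log is usually not the log of any environment. If each context occurs once, it comes with only one arm, so the contexts that the algorithm accepts depend on its policy. This is why Theorem~\ref{thm:replay} needs replay-stability. Under online stability alone, we construct a proper environment in which to run the algorithm.

\begin{thm}\label{thm:simulator}
Let $\Aalg$ have memory $S$ and be $\tau$-stable, and let $3\le L\le KT$. There is a randomized evaluator, using only the log and the transition probabilities of $\Aalg$, whose output $\tilde g$ satisfies
\[
\E\abs{\tilde g-g_\Aalg}\le C\sqrt{K\tau}\,\Big(\frac QL\Big)^{1/4}\ln L
\]
in every environment.
\end{thm}

The evaluator fits click probabilities and simulates $\Aalg$ under them. The fitted probabilities need not be close to the true ones, which cannot be learned on an arbitrary context space. They only have to pass one test, derived from $\Aalg$ through Lemma~\ref{lem:noise}. A model that passes predicts the payoff of $\Aalg$ accurately. A model that fails can be improved in logarithmic loss, and this cannot happen often.

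\begin{proof}
We may assume $L\ge9Q$, since otherwise the bound exceeds $1$. Put $b=\lfloor\sqrt{LQ}/2\rfloor\ge3$ and $J=\lceil b/Q\rceil$. Then $Jb\le b^2/Q+b\le L/2$. We use $J$ batches of $b$ events to fit click probabilities, and reserve the last $\lfloor L/2\rfloor$ events for their contexts. The replay machine reads $B=\lceil8KT/b\rceil$ blocks of $b$ events, and $v$ denotes its mean output.

\emph{Step 1: the test.}
A \emph{model} $\mu$ maps context--arm pairs to $(0,1)$. Let $P_\mu$ be the event law with the true context distribution, a uniform arm, and a click drawn from $\mu$. Write a batch as $(z,y)$, where $z$ lists its $b$ context--arm pairs and $y\in\{0,1\}^b$ lists its clicks.

For fixed $z$, let $\pi_z$ be the product of the Bernoulli($\mu(z_i)$) laws. Let $f_{s,s'}(y)$ be the probability that the batch takes the replay machine from $s$ to $s'$. With $X_\lambda$ as in Lemma~\ref{lem:noise}, define
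\[
X^\mu(z,y)=\int X_\lambda(y)\,d\rho_b(\lambda).
\]
This function is determined by $\mu$ and $\Aalg$. The lemma and Jensen's inequality give
\begin{equation}\label{eq:normalizer}
\sum_y\pi_z(y)\exp(X^\mu(z,y)/C_0)\le e^Q .
\end{equation}
Let $\chi(\mu)$ be the mean of $X^\mu$ on a batch drawn from the true law $P$.

\emph{Step 2: a small $\chi(\mu)$ implies a small error.}
Draw a stream from $P$. Independently for each event, keep its click if a Bernoulli($\lambda$) bit $\xi_t$ equals $1$, and otherwise redraw the click from $\mu$. The result is the uniform log of an environment. So stability and \eqref{eq:trunc} bound the standard deviation of the output by $\sigma=2\sqrt{\tau/T}$. The mean output $V(\lambda)$ satisfies $V(0)=v(P_\mu)$, $V(1)=v(P)$ and \eqref{eq:score}.

We now repeat the derivation of \eqref{eq:single}. Take $A_k$ to be the sum of $\eta_t$ over the whole block, and $\mathcal C_k$ to be the block's original events $(z,y)$. The conditional mean of $A_k$ given $\mathcal C_k$ and the two end states has second moment at most $\E X_\lambda$, where the batch is drawn from $P$. Thus $\lambda(1-\lambda)\abs{V'(\lambda)}\le\sigma\sqrt{B\,\E X_\lambda}$. Applying \eqref{eq:integrate} with $n=b$ gives
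\begin{equation}\label{eq:modelerror}
\abs{v(P)-v(P_\mu)}\le C\sqrt{\frac{K\tau(1+\chi(\mu))}{b}}\;\ln b .
\end{equation}

\emph{Step 3: a large $\chi(\mu)$ improves the model.}
Let $\Gamma_z$ be the law on $\{0,1\}^b$ proportional to $\pi_z(y)\exp(X^\mu(z,y)/C_0)$. Let $\gamma_i(z,y_{<i})\in(0,1)$ be its conditional probability that $y_i=1$ given the earlier clicks. From a fresh logged batch $(z,y)$, form the model
\[
\mu^+(\zeta)=\frac1b\sum_{i=1}^b\gamma_i(z^{i\leftarrow\zeta},y_{<i}),
\]
where $z^{i\leftarrow\zeta}$ is $z$ with its $i$-th pair replaced by $\zeta$.

Let $\ell(\mu)\ge0$ be the expected logarithmic loss of $\mu$ on an independent event $(\zeta,r)\sim P$. The triple $(z^{i\leftarrow\zeta},y_{<i},r)$ has the same law as $(z,y_{<i},y_i)$. Convexity of the loss, the chain rule and \eqref{eq:normalizer} give
\[
\E\,\ell(\mu^+)\le\frac1b\,\E[-\ln\Gamma_z(y)]\le\ell(\mu)-\frac{\chi(\mu)/C_0-Q}{b}.
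\]
Start from $\mu_1\equiv1/2$, and let $\mu_{k+1}=\mu_k^+$ be formed from batch $k$. Since $\ell(\mu_1)=\ln2$ and $\ell\ge0$, summing over $k$ gives
\begin{equation}\label{eq:average}
\frac1J\sum_{k=1}^J\E\chi(\mu_k)\le C_0\Big(Q+\frac{b\ln2}{J}\Big)\le2C_0Q .
\end{equation}

\emph{Step 4: the evaluator.}
Choose $k$ uniformly from $\{1,\dots,J\}$. Let $\tilde g$ be the mean output of the replay machine when contexts are resampled from the reserved events, arms are uniform, and clicks are drawn from $\mu_k$. By \eqref{eq:modelerror}, \eqref{eq:average} and $b\ge\sqrt{LQ}/4$,
\[
\E\abs{v(P)-v(P_{\mu_k})}\le C\sqrt{K\tau}\,(Q/L)^{1/4}\ln L .
\]

Given $\mu_k$, consider the machine that reads only a context, draws the arm and the click itself, and then makes a replay step. It is independent of the reserved contexts. Under every context distribution it runs replay in an environment, so \eqref{eq:trunc} applies. Integrating the tail bound of Theorem~\ref{thm:main} gives
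\[
\E\abs{\tilde g-v(P_{\mu_k})}\le C\sqrt{K\tau Q/L}\,\ln L .
\]
Together with $\abs{v(P)-g_\Aalg}\le e^{-T}\le\sqrt{K/L}$ and $Q\le L$, these bounds prove the theorem.
\end{proof}

\section{A Lower Bound}

We next show that the product of $K$, $\tau$ and the memory in Theorem~\ref{thm:replay} is unavoidable. The bound holds even for evaluators that know the algorithm and have unlimited computation.

\begin{thm}\label{thm:lower}
There are absolute constants $c_0>0$ and $d_0$ with the following property. Let $K\ge3$, let $T$ be even, and suppose that $\tau\ge1024$, $d\ge d_0$, $\tau d\le T/32$ and $1\le L\le KT/4096$. There is a $\tau$-replay-stable algorithm on $d$ contexts, with memory $S=\lceil d\log_2(T+1)\rceil$, such that every evaluator using $L$ logged events has, in some environment, error at least
\[
c_0\min\Big\{1,\sqrt{K\tau d/L}\Big\}
\]
with probability at least $1/3$.
\end{thm}

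Here $d$ is of order $Q/\log T$, so the bound matches Theorem~\ref{thm:replay} up to logarithmic factors. The algorithm measures how close the click probabilities are to a word of a fixed code. The code is chosen by a soft-covering argument~\cite{Wyner}, so that a short log cannot tell a codeword from a random word.

\begin{proof}
Put $m=T/2$, $\kappa=\sqrt\tau/2\ge16$ and $\gamma=\min\{1/\kappa,\sqrt{Kd/(32L)}\}$. The assumptions imply $\gamma\ge8\sqrt{d/m}$. For $c\in\{\pm1\}^d$, define the environment $D_c$ as follows. Contexts are uniform on $\{1,\dots,d\}$. Arm~1 is clicked with probability $(1+\gamma c_x)/2$, arm~3 is always clicked, and the other arms are never clicked.

\emph{The code.}
Let $\Lambda_c$ be the likelihood ratio of the log under $D_c$ with respect to its law for $\gamma=0$. Write $\E_0$ for expectation under the latter law, and $\bar\Lambda$ for the average of $\Lambda_c$ over all $c$. Then
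\[
\E_0\Lambda_c^2=(1+\gamma^2/K)^L\le e^{d/32}.
\]
Draw $N=\lceil e^{d/16}\rceil$ independent uniform words $c^1,\dots,c^N$. On average over these words,
\[
\E_0\Big|\frac1N\sum_i\Lambda_{c^i}-\bar\Lambda\Big|\le\sqrt{e^{d/32}/N}\le e^{-d/64}.
\]
Fix words for which this bound holds.

Call $c$ \emph{far} if $\max_i\langle c^i,c\rangle\le d/2$. By Hoeffding's inequality, a uniform word fails to be far with probability at most $Ne^{-d/8}$. For $d_0$ large enough, the laws of the log under a uniform codeword and under a uniform far word are therefore within $1/5$ in total variation.

\emph{The algorithm.}
It plays arm~1 for $m$ trials and keeps the $d$ counters $H_x=\sum_{t\le m}(2r_t-1)\one\{x_t=x\}$. Each counter takes at most $T+1$ values. Let $w$ be $\kappa\max_i\langle c^i,H\rangle/m$, clipped to $[0,1]$. The algorithm then plays arm~3 for $\lfloor wm\rfloor$ trials, and arm~2 for the rest.

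On any balanced stream, the first $m$ accepted events are i.i.d. The later payoffs can be read from two independent i.i.d.\ lists of length $m$, one for each arm. Changing one of the first $m$ events changes $G$ by at most $2\kappa+2$. Changing a list entry changes it by at most $1$. The Efron--Stein inequality for bounded differences gives
\[
\Var G\le\tfrac14\big(m(2\kappa+2)^2+2m\big)\le\tau T .
\]
So the algorithm is $\tau$-replay-stable.

\emph{The payoff gap.}
Under $D_c$ we have $\E\|H/m-\gamma c/d\|_1\le\sqrt{d/m}\le\gamma/8$. Since $\kappa\gamma\le1$, it follows that $\E w\ge7\kappa\gamma/8$ for a codeword and $\E w\le5\kappa\gamma/8$ for a far word. Also
\[
g_\Aalg=\frac14+\frac\gamma{4d}\sum_xc_x+\frac{\E\lfloor wm\rfloor}T .
\]
The payoff at any codeword thus exceeds the payoff at any far word by at least $\kappa\gamma/8-\gamma/2-1/T\ge\kappa\gamma/16$.

Suppose an evaluator had error below $\kappa\gamma/32$ with probability above $2/3$ in every $D_c$. Thresholding its output would distinguish the two laws of the log with advantage above $1/3$, a contradiction. Since $\kappa\gamma=\min\{1,\sqrt{K\tau d/(128L)}\}$, the theorem follows.
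\end{proof}

The two ends of the parameter range show that both hypotheses are needed.

\begin{ex}\label{ex:both}
Let $K\ge3$, and let $T$ be large and even. Taking $\tau=1024$ and $d=\lfloor T/2^{15}\rfloor$ gives an algorithm whose click rate has variance $O(1/T)$, like that of a fixed policy. Taking $d=d_0$ and $\tau=T/(32d_0)$ gives an algorithm with $O(\log T)$ bits of memory. In both cases, $KT/4096$ logged events do not suffice to estimate $g_\Aalg$ to within a small absolute constant.
\end{ex}

\section{Conclusions and Future Work}

For i.i.d.\ uniformly logged clicks, a learning algorithm with small memory and low variance can be evaluated at horizons far beyond the length of the log, without a click model. For replay-stable algorithms, resampling attains the optimal error up to logarithms in the range of Theorem~\ref{thm:lower}. For algorithms that are stable only online, a learned simulator also removes the linear dependence on the horizon, at a slower rate.

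We have not closed the gap between Theorems~\ref{thm:simulator} and~\ref{thm:lower}, and the simulator is not efficient. Stability is also a real restriction. We do not claim that it holds for regression-based algorithms such as \texttt{LinUCB} when their model is wrong. Theorem~\ref{thm:main} applies to finite-precision versions of such algorithms, but it involves their variance on mixtures of the true and empirical laws, and runs on the resampled log measure only one end of that segment. Finally, our analysis does not cover environments that drift over time.

\section*{APPENDIX}

We prove Lemma~\ref{lem:noise}. We first extend the noise operator to complex noise levels and show that it remains a contraction in a narrow sector. This is a vector-valued form of the argument in~\cite{LP}. We then bound the Fisher information by a version of Glaeser's inequality for nonnegative functions~\cite{Glaeser}.

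Let $E_i$ average out coordinate $i$, and let $\mathcal L=\sum_i(\mathrm{Id}-E_i)$. The $E_i$ are commuting projections, so $N_{e^{-t}}=e^{-t\mathcal L}$. The right side is an entire function of $t$. Write $f_s=(f_{s,s'})_{s'\in\Sset}$. Fix a real $q\ge Q$, put $p=q/(q-1)$, and define $\Phi(w)=\|w\|_p^q$ on $\mathbb C^\Sset$. We regard $\mathbb C^\Sset$ as a real inner product space. The function $\Phi$ is continuously differentiable, and it is smooth where no coordinate vanishes.

\emph{Step 1: a Hessian inequality.}
Let $\mathcal H$ be the Hessian of $\Phi$ at a point $w$ with no zero coordinate. For a direction $h$, write $h_j=w_j(a_j+\mathrm ib_j)$ with $a_j,b_j$ real. Take means $\bar a,\bar b$ and variances with respect to the weights $\abs{w_j}^p/\|w\|_p^p$. A second-order expansion gives
\[
\mathcal H(h,h)=q\,\Phi(w)\big[(p-1)\Var a+(q-1)\bar a^2+\Var b+\bar b^2\big]\ge0 .
\]
Replacing $h$ by $\mathrm ih$ replaces $(a,b)$ by $(-b,a)$. Since $1/(p-1)=q-1\ge1$, we get $\mathcal H(\mathrm ih,\mathrm ih)\le(q-1)\mathcal H(h,h)$. By Cauchy--Schwarz, $\abs{\mathcal H(h,\mathrm ih)}\le\sqrt q\,\mathcal H(h,h)$. Hence $\mathcal H(h,zh)\ge0$ for every $z$ in the sector
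\[
\Sigma=\{z\in\mathbb C:\abs{\operatorname{Im}z}\le\operatorname{Re}z/\sqrt q\}.
\]
Integrating along the segment from $w'$ to $w$ gives
\begin{equation}\label{eq:monotone}
\langle\nabla\Phi(w)-\nabla\Phi(w'),\,z(w-w')\rangle\ge0\qquad(z\in\Sigma),
\end{equation}
provided no coordinate vanishes on the segment. Such pairs $(w,w')$ are dense, so \eqref{eq:monotone} holds for all pairs by continuity.

\emph{Step 2: contraction in the sector.}
Fix $z\in\Sigma$ and $s\in\Sset$, and put $g_u=e^{-uz\mathcal L}f_s$ for $u\in[0,1]$. Let $y\sim\pi$, and let $y^i$ be $y$ with coordinate $i$ redrawn. The pair $(y,y^i)$ is exchangeable, so
\begin{align*}
\frac d{du}\E\,\Phi(g_u)&=-\E\langle\nabla\Phi(g_u),z\mathcal Lg_u\rangle\\
&=-\frac12\sum_i\E\big\langle\nabla\Phi(g_u(y))-\nabla\Phi(g_u(y^i)),\,z(g_u(y)-g_u(y^i))\big\rangle .
\end{align*}
By \eqref{eq:monotone}, this is at most zero. Since $\|f_s\|_p\le\|f_s\|_1=1$, we obtain $\E\|e^{-z\mathcal L}f_s\|_p^q\le1$. H\"older's inequality gives $\|w\|_1^q\le\abs\Sset\,\|w\|_p^q$. Summing over $s$, we find that $\Psi_z(y)=\max_s\|e^{-z\mathcal L}f_s(y)\|_1$ satisfies
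\begin{equation}\label{eq:sector}
\|\Psi_z\|_{L^q(\pi)}\le\abs\Sset^{2/q}\le e^2\qquad(z\in\Sigma).
\end{equation}

\emph{Step 3: from analyticity to Fisher information.}
Let $t=\ln(1/\lambda)$ and $r=t/(2\sqrt q)$. The disc of radius $r$ about $t$ lies in $\Sigma$. Fix $s,s',y$, and let $g(z)=e^{-z\mathcal L}f_{s,s'}(y)$. This function is entire and is nonnegative on the positive real axis.

Let $A$ be the average of $\abs g$ over the boundary of the disc. Cauchy's formula gives $g(t)\le A$, and $\abs{g''(t+x)}\le16A/r^2$ for real $\abs x\le r/2$. For such $x$,
\[
0\le g(t+x)\le g(t)+xg'(t)+8Ax^2/r^2 .
\]
If $g(t)=0$, this forces $g'(t)=0$. Otherwise take $\abs x=(r/2)\sqrt{g(t)/A}$, with sign opposite to that of $g'(t)$. In both cases $g'(t)^2/g(t)\le36A/r^2$.

We have $g'(t)=-\lambda\,\partial_\lambda N_\lambda f_{s,s'}(y)$ and $1-\lambda\le t$. Summing over $s'$ and maximizing over $s$ gives
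\[
X_\lambda(y)\le144\,q\cdot\frac1{2\pi}\int_0^{2\pi}\Psi_{t+re^{\mathrm i\theta}}(y)\,d\theta .
\]
By Minkowski's inequality and \eqref{eq:sector}, $\|X_\lambda\|_{L^q(\pi)}\le144e^2q$ for every $q\ge Q$. Markov's inequality then gives $\Pr(X_\lambda>144e^3q)\le e^{-q}$ for every $q\ge Q$. With $C_0=288e^3$,
\[
\E\exp(X_\lambda/C_0)\le e^{Q/2}+\int_Q^\infty\tfrac12e^{q/2}e^{-q}\,dq=e^{Q/2}+e^{-Q/2}\le e^Q ,
\]
where the last step uses $Q\ge2$. \qed

\end{document}
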